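\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{On the range of densities where the survey-propagation equations of a random K-sat instance can be solved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Parisi conjectured that, below an instability density $\alpha_U$, the survey-propagation equations of a random K-sat instance have a solution close to the solution on an infinite tree. We determine how far the two halves of this statement extend. Existence has no upper threshold. For large $K$ and every fixed density above $(1+\epsilon)2^K\ln K/K$, with high probability the instance has an exact non-trivial solution with all warning probabilities below one and with small mean square magnetization. The lower end is asymptotically sharp for such solutions. They also exist for every $K\ge3$ at all sufficiently large densities. The approximation by the tree, on the contrary, fails: at sufficiently large density no solution with a fixed positive fraction of frozen variables has the statistics of a solution on the random tree.
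\end{abstract}

\section{Introduction}

The survey-propagation equations \cite{MPZ,BMZ} associate to a K-sat formula a finite system of rational equations. Parisi \cite{P} asked when this system has a non-trivial solution for a random formula with $\alpha N$ clauses on $N$ variables. For $K=3$ he observed that iteration finds one in a window $\alpha_L<\alpha<\alpha_U$, with $\alpha_L\approx3.9$ and $\alpha_U\approx4.36$. He conjectured that below $\alpha_U$ the instance has a solution close to the one on an infinite tree, and that $\alpha_U$ is the point where the solution on the random tree becomes unstable.

Later work has mostly concerned the tree. Mertens, M\'ezard and Zecchina \cite{MMZ} computed, non-rigorously, that $\alpha_L\sim2^K\ln K/K$. Near the satisfiability threshold the recursion on the random tree converges; this was proved by Ding, Sly and Sun \cite{DSS} for large $K$ and by Achlioptas and Vorobyev \cite{AV1} for all $K\ge3$. Its limit gives the exact threshold \cite{DSS,AV2}. Convergence on the tree yields only approximate solutions for an instance. The exact solutions known to us have all their messages equal to $0$ or $1$. They are the covers of \cite{BZ,MMW}, which exist for $K\ge9$ in a part of the satisfiable phase \cite{ART}.

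In this note we construct exact solutions of the opposite kind, in which no warning is certain and a typical variable is frozen to true and to false with nearly equal probabilities. The construction uses neither the tree nor any stability property, so it does not stop at $\alpha_U$. For large $K$ these solutions appear at $(1+o(1))2^K\ln K/K$ and never disappear. For every $K\ge3$ they exist at all large densities, where we prove that the random tree does not describe them.

In section 2 we recall the equations and write them as a stationarity condition. In section 3 we state three theorems and prove them. The last section lists what remains open.

\section{A short review of the survey equations}

\subsection{The random K-sat problem}

Throughout $K\ge3$. Each of the $N$ variables $i$ gives two literals, $i$ and $\bar i$. A clause $c$ consists of $K$ literals of distinct variables. The random formula has $M=\alpha N$ independent uniform clauses (integer parts are omitted). An event holds \emph{with high probability} (w.h.p.) if its probability tends to one when $N\to\infty$ at fixed $K$ and $\alpha$. We put
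\[
\gamma=K\alpha2^{-K}.
\]

\subsection{The survey propagation equations}

For $l\in c$ there are two unknowns in $[0,1]$. The first, $x_{l,c}$, is the probability that $l$ is forced to be false in the absence of $c$. The second, $\eta_{c,l}$, is the probability that $c$ warns $l$ to be true. Let $\pi_l=\prod_{c\ni l}(1-\eta_{c,l})$, and let $\pi_{l,c}$ be the same product without the factor $c$. The equations are
\begin{equation}\label{SP}
\eta_{c,l}=\theta\prod_{j\in c\setminus l}x_{j,c},\qquad
x_{l,c}=\frac{\pi_{l,c}(1-\pi_{\bar l})}{\pi_{l,c}+\pi_{\bar l}-\pi_{l,c}\pi_{\bar l}}
\end{equation}
with $\theta=1$. As part of the definition of a solution we require $Z_i=\pi_i+\pi_{\bar i}-\pi_i\pi_{\bar i}>0$ for all $i$, so that all the surveys are defined. Values $\theta<1$ will serve as a regularization, and in that case we speak of a $\theta$-solution. A solution is \emph{trivial} if all the $\eta$ vanish, and \emph{soft} if all the $\eta$ are smaller than one.

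The \emph{marginal} of a literal $l$ of the variable $i$ is $f_l=\pi_l(1-\pi_{\bar l})/Z_i$. In the notation of \cite{P}, $s_F(i)=f_i$ and $s_T(i)=f_{\bar i}$. The marginals lie in the compact set $\Delta=\{f\ge0:\ f_i+f_{\bar i}\le1\ \text{for all }i\}$. For any $f\in\Delta$ we define
\[
t_i=1-f_i-f_{\bar i},\quad m_i=f_{\bar i}-f_i,\quad
t=\frac1N\sum_it_i,\quad q=\frac1N\sum_im_i^2 .
\]
Thus $t_i=s_I(i)$, the fraction of frozen variables is $1-t$, and $m_i$ is the magnetization.

We need a few identities, valid for $0<\theta\le1$. Put
\[
P_c=\theta\prod_{j\in c}x_{j,c},\qquad r_{c,l}=(1-f_l)\eta_{c,l},\qquad
Y_l(f)=\sum_{c\ni l}\prod_{j\in c\setminus l}f_j .
\]
The normalization $Z_i$ is $1-P_c$ times the denominator in (\ref{SP}). Hence $P_c<1$ and $1-x_{l,c}=(1-f_l)(1-P_c)$. It follows that
\begin{equation}\label{I1}
x_{l,c}=f_l+P_c(1-f_l),\qquad f_l=x_{l,c}(1-r_{c,l}),\qquad \sum_{l\in c}r_{c,l}\le1 ,
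\end{equation}
the inequality because $\sum_l(1-x_l)\prod_{j\ne l}x_j\le1-\prod_jx_j$. From the definition of $f$, and from $x_{l,c}\ge f_l$, we also have
\begin{equation}\label{I2}
t_i=(1-f_l)\pi_l\le e^{-\theta Y_l(f)},\qquad
f_{\bar l}=(1-f_l)(1-\pi_l)\le\sum_{c\ni l}r_{c,l}.
\end{equation}

\subsection{The complexity as a function of the marginals}

Survey propagation is belief propagation for an enlarged model \cite{BZ,MMW}, and fixed points of belief propagation are stationary points of a Bethe functional \cite{YFW}. We need an explicit functional of the marginals alone, in the spirit of \cite{WT}.

The term of a variable is
\[
J_i(f)=t_i\ln t_i-(1-f_i)\ln(1-f_i)-(1-f_{\bar i})\ln(1-f_{\bar i}).
\]
Its derivatives are $\partial J_i/\partial f_l=v_l$, where $v_l=\ln[(1-f_l)/t_i]\ge0$. At $t_i=0$ it is the binary entropy. Let $\hat f_l=f_l+t_i/2$ be the point with the same magnetizations as $f$ and with $t=0$. By monotonicity and uniform continuity,
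\begin{equation}\label{J}
J_i(\hat f)-\omega(t_i)\le J_i(f)\le J_i(\hat f)\le\ln2-m_i^2/2 ,
\end{equation}
where $\omega$ is a fixed bounded, concave, non-decreasing function with $\omega(0+)=0$.

For $y\in[0,1]^K$ let $X_n$ be a sum of $K$ independent binomials $\mathrm{Bin}(n,1-y_j)$. We define
\[
B_n(y)=\mathbb E\Big(1-\frac{X_n}n\Big)_+,\qquad
D_\theta(y)=\sum_{n\ge1}\frac{\theta^n}nB_n(y),
\]
\[
\Sigma_\theta(f)=\sum_iJ_i(f)-\sum_cD_\theta(f_c),
\]
where $f_c=(f_l)_{l\in c}$. We drop the index when $\theta=1$. For $\theta<1$ the function $\Sigma_\theta$ is continuous on $\Delta$. When $\theta\uparrow1$ it decreases to $\Sigma$, which may take the value $-\infty$.

\begin{lemma}\label{grad}
Let $0<\theta<1$. In the interior of $\Delta$ we have $\partial\Sigma_\theta/\partial f_l=v_l-U_l$, where $U_l$ is smooth on the whole of $\Delta$ and $U_l\ge\theta Y_l$. If $f\in\Delta$ has all $t_i>0$ and $v_l=U_l$ for all $l$, then $f$ is the vector of marginals of a $\theta$-solution.
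\end{lemma}

\begin{proof}
Let $G(z)=\prod_j(y_j+z(1-y_j))$. The equation $P=\theta G(P)$ has one root in $[0,1]$. The root is simple by convexity, so it is smooth in $y$. Put $x_j=y_j+P(1-y_j)$ and $\eta_l=\theta\prod_{j\ne l}x_j$. Then
\begin{equation}\label{loc}
1-x_l=(1-y_l)(1-P),\qquad x_l(1-\eta_l)=y_l(1-P).
\end{equation}
For $y\in(0,1)^K$ consider
\[
\Psi=-\ln\Big(1-\theta\prod_jx_j\Big)-\sum_j\Big[y_j\ln\frac{y_j}{x_j}+(1-y_j)\ln\frac{1-y_j}{1-x_j}\Big].
\]
By (\ref{loc}) this expression is stationary in the $x_j$. Therefore
\begin{equation}\label{der}
\frac{\partial\Psi}{\partial y_l}=-\ln(1-\eta_l),\qquad
\theta\frac{\partial\Psi}{\partial\theta}=\frac P{1-P}.
\end{equation}
As a function of $\theta$, $P$ generates the total progeny of a branching process with offspring generating function $G$. Lagrange inversion gives $[\theta^n]P^k=\frac kn\Pr(X_n=n-k)$, so $P/(1-P)=\sum_n\theta^nB_n$. Since $\Psi=0$ at $\theta=0$, we get $\Psi=D_\theta$. The first claim follows, with $U_l=-\sum_{c\ni l}\ln(1-\eta_{c,l})$.

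If $v_l=U_l$ for all $l$, then $\pi_l=t_i/(1-f_l)$. This gives $Z_i=\pi_l\pi_{\bar l}/t_i>0$ and $f_l=\pi_l(1-\pi_{\bar l})/Z_i$. By (\ref{loc}),
\[
\frac{x_{l,c}}{1-x_{l,c}}=\frac{f_l}{(1-f_l)(1-\eta_{c,l})}=\frac{\pi_{l,c}(1-\pi_{\bar l})}{\pi_{\bar l}},
\]
which is (\ref{SP}).
\end{proof}

Each $B_n$ takes values in $[0,1]$. In each coordinate it is non-decreasing, $1$-Lipschitz and convex, being a Bernstein polynomial of a function with these properties. The first two terms are
\begin{equation}\label{B12}
B_1=\prod_jy_j,\qquad B_2=\prod_jy_j^2+R,\qquad R=\sum_ly_l(1-y_l)\prod_{j\ne l}y_j^2 .
\end{equation}
We write $\half$ for the vector $(\half,\dots,\half)$, and record three more facts.
\begin{itemize}
\item Hoeffding's inequality gives $B_n(\half)\le e^{-n/6}$.
\item On $[0,3/5]^K$ the root $P$ stays away from $1$, uniformly in $\theta$, because $2K/5>1$. By (\ref{der}), $D$ is bounded and Lipschitz there.
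\item At $y=\half$ and for large $K$ we have $P=\theta2^{-K}(1+P)^K\le2^{1-K}$. By (\ref{der}),
\begin{equation}\label{Dhalf}
D(\half)=2^{-K}+O(K4^{-K}).
\end{equation}
\end{itemize}

\section{The solutions for a given instance}

\subsection{Three theorems}

The first theorem says that existence has no upper threshold.

\begin{theorem}\label{exist}
(i) There is an absolute constant $A$ such that, for every $K\ge3$ and every $\alpha\ge A^K$, w.h.p. there is a soft solution with $t\le\alpha^{-1/2}$ and $q\le\alpha^{-2/5}$.

(ii) Let $0<\epsilon<1$ and $K\ge K_0(\epsilon)$. For every $\alpha\ge(1+\epsilon)2^K\ln K/K$, w.h.p. there is a soft solution with $t\le1/K$ and $q\le\epsilon$.
\end{theorem}

The second says that the density in (ii) cannot be lowered. Below it, any non-trivial solution is close to a single assignment.

\begin{theorem}\label{lower}
Let $0<\epsilon<1$ and $K\ge K_0(\epsilon)$. If $\alpha\le(1-\epsilon)2^K\ln K/K$, w.h.p. every non-trivial solution has $q>1-\epsilon$. If $\alpha\le\gamma_02^K/K$, where $\gamma_0>0$ is an absolute constant, w.h.p. the trivial solution is the only one.
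\end{theorem}

The third compares the instance with the random tree. In the equation for the distribution of the surveys on that tree \cite{P}, the survey that a variable sends to a clause is independent of the sign of the variable in that clause. So $x_{l,c}$ is $s_T$ or $s_F$ according to a fair coin, and \emph{its mean is at most $1/2$}. This holds for every solution of the tree equation, stable or not.

Let $x_K$ be the root of $x^K=2x-1$ in $(\half,1)$. For example $x_3=(\sqrt5-1)/2\approx0.618$. The same equation fixes the balancing weight of Achlioptas and Peres \cite{AP}.

\begin{theorem}\label{tree}
Let $K\ge3$, $0<\epsilon<1$ and $\alpha\ge\alpha_0(K,\epsilon)$. The following hold w.h.p.

(i) There is a soft solution in which all but a fraction $\epsilon$ of the $x_{l,c}$ are within $\epsilon$ of $x_K$.

(ii) In every solution with $t\le1-\epsilon$ the average of the $x_{l,c}$ is at least $\half+2^{-K}/(2K)$. In particular, their empirical distribution is at Wasserstein distance at least $2^{-K}/(2K)$ from the one given by any solution on the random tree.
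\end{theorem}

\subsection{A saddle point construction}

In this subsection and in the next the formula is arbitrary. We look for a saddle of $\Sigma$, which is roughly a maximum in the $m_i$ and a minimum in the $t_i$. We let an $N$-dimensional surface flow downhill and show that it cannot slide off. The idea is that of Wa\.zewski's principle and of the saddle point theorem \cite{W,Ra}. The work consists in keeping the flow away from the boundary of $\Delta$.

\begin{proposition}\label{saddle}
Let $\delta,\tau\in(0,1]$ and $X=\{f\in\Delta:\ q\le\delta,\ t\le2\tau\}$. Let $m^*\in(-1,1)^N$ satisfy $\sum_i(m^*_i)^2<\delta N$, and suppose that
\[
\Sigma_*=\inf\{\Sigma(g):\ g\in X,\ m(g)=m^*\}
\]
is finite. Assume that
\begin{itemize}
\item[(a)] either $\delta=1$, or $\Sigma(f)<\Sigma_*$ for all $f\in X$ with $q=\delta$;
\item[(b)] $\frac1{2N}\sum_le^{-Y_l(f)}<\tau$ for all $f\in X$.
\end{itemize}
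Then there is $f\in X$, with $\Sigma(f)\ge\Sigma_*$ and $t\le\tau$, which is a limit of marginals of $\theta$-solutions along a sequence $\theta\uparrow1$.
\end{proposition}

\begin{proof}
By compactness and monotone convergence, for $\theta$ close to one (a) holds with $\Sigma_\theta(f)$ in place of $\Sigma(f)$, and (b) holds with $\theta Y_l$ in place of $Y_l$. Fix such a $\theta<1$.

\emph{The flow.} Let $\lambda>0$ be small, and put $L=\lambda^{-1/2}$ and $T=\sum_it_i$. Take a smooth function $\varphi$ with $\varphi(0)=0$ and $\lambda\le\varphi'\le L$, such that $\varphi'=\lambda$ up to $\tau N$ and $\varphi'=L$ from $\tau N+\lambda$ on. Put
\[
\Phi=\Sigma_\theta+\varphi(T),\qquad V_l=U_l+\varphi'(T),
\]
so that $\partial\Phi/\partial f_l=v_l-V_l$. With $v_-=\lambda/2$ and $v_+=L+1+\max_{l,f}U_l$ we always have $v_-<V_l<v_+$.

The $v_l\in(0,\infty)$ are coordinates on the interior of $\Delta$, because
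\begin{equation}\label{coord}
t_i=\frac1{e^{v_i}+e^{v_{\bar i}}-1},\qquad f_l=(e^{v_{\bar l}}-1)t_i .
\end{equation}
On the box $Q=\{v_-\le v_l\le v_+\ \text{for all }l\}$ consider the Lipschitz vector field
\begin{equation}\label{flow}
\dot f_l=(V_l-v_l)_+\,(v_+-v_{\bar l})-(v_l-V_l)_+\,(v_{\bar l}-v_-).
\end{equation}
The function $v_l$ increases with both $f_l$ and $f_{\bar l}$. When $v_l=v_+$, both $\dot f_l$ and $\dot f_{\bar l}$ are non-positive. When $v_l=v_-$, both are non-negative. Hence the flow preserves $Q$. Each term of $\dot\Phi=\sum_l(v_l-V_l)\dot f_l$ is non-positive.

Say that $i$ is \emph{cornered} if $\{v_i,v_{\bar i}\}=\{v_-,v_+\}$. If $\dot\Phi=0$ and no variable is cornered, then $v_l=V_l$ for all $l$. Indeed, $v_l>V_l$ would force $v_{\bar l}=v_-<V_{\bar l}$, and this would force $v_l=v_+$. The case $v_l<V_l$ is symmetric.

\emph{A trajectory that avoids the corners.} By (\ref{coord}), $m_i$ is strictly increasing in $v_i$ and strictly decreasing in $v_{\bar i}$. So its extreme values $\pm m_+$ on $Q$ are reached exactly when $i$ is cornered, and $m_+\to1$ when $\lambda\to0$. Near the corner $m_i=m_+$ we have $v_i>V_i$ and $v_{\bar i}<V_{\bar i}$, hence $\dot m_i\ge0$. The opposite holds near the other corner. Thus a cornered variable stays in its corner and, for some $\rho>0$, the condition $|m_i|\ge m_+-\rho$ persists once it holds. We take $\lambda$ and $\rho$ so small that $\max_i|m_i^*|<m_+-\rho$.

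The surface $\Gamma=\{f\in Q:\ \max(v_i,v_{\bar i})=v_+\ \text{for all }i\}$ is parametrized by $m\in[-m_+,m_+]^N$. Start from $\Gamma$, flow for a time $s$, and read the magnetizations. This defines a continuous map of the cube to itself that sends each face into itself. By the Poincar\'e--Miranda theorem the map is onto. So for every $s$ there is a trajectory of duration $s$ that starts on $\Gamma$ and ends at magnetization $m^*$. All along it $|m_i|\le m_+-\rho$ for every $i$.

\emph{The trajectory stays in $X$.} Initially $T\le Ne^{-v_+}<\tau N$. While $T\ge\tau N+\lambda$ we have $V_l\ge L$. During such a time interval any $t_i$ larger than $e^{-L}$ is non-increasing, since its two literals have $v_l\le\ln(1/t_i)<L$. Hence $T\le\tau N+\lambda+Ne^{-L}$ at all times. For small $\lambda$ this gives $t\le2\tau$ and
\[
0\le\varphi(T)\le\lambda N+L(\lambda+Ne^{-L}),
\]
a bound that vanishes with $\lambda$. The end point lies in $X$ and has $\Phi\ge\Sigma_*$. As $\Phi$ decreases, $\Sigma_\theta\ge\Sigma_*-\varphi(T)$ along the whole trajectory. If $\delta<1$, condition (a) holds with a positive gap by compactness, so for small $\lambda$ the trajectory never meets $q=\delta$. In either case it lies in $X$.

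\emph{The limits.} Since $\Phi$ is bounded on $Q$, the trajectory has a point where $|\dot\Phi|=O(1/s)$. Let $s\to\infty$. We obtain a point of $X\cap Q$ with $\dot\Phi=0$ and with no cornered variable. There $v_l=V_l\ge\theta Y_l$. As $t_i\le e^{-v_l}$ for both literals of $i$, (b) gives $t<\tau$. Therefore $v_l=U_l+\lambda$.

Let $\lambda\to0$ along a subsequence. The $v_l$ stay bounded, so the $t_i$ stay away from zero by (\ref{coord}). By Lemma \ref{grad} the limit $f^\theta\in X$ comes from a $\theta$-solution. It has $t\le\tau$ and $\Sigma_\theta(f^\theta)\ge\Sigma_*$.

Finally let $f$ be a limit point of $f^\theta$ when $\theta\uparrow1$. For $\theta_0\le\theta$ we have $\Sigma_{\theta_0}(f^\theta)\ge\Sigma_*$. Hence $\Sigma_{\theta_0}(f)\ge\Sigma_*$ for every $\theta_0<1$, and so $\Sigma(f)\ge\Sigma_*$.
\end{proof}

\subsection{Removing the regularization}

A limit of $\theta$-solutions could contain contradictions, that is $Z_i=0$. We show that this requires a dense set of completely polarized variables.

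\begin{lemma}\label{limit}
Let $f$ be a limit of marginals of $\theta$-solutions as $\theta\uparrow1$, and let $H=\{l:f_l=1\}$. If $H$ is empty, $f$ is the vector of marginals of a soft solution. In any case at least $|H|$ clauses involve only variables of $H$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which all the messages converge. Let $l\in H$. By (\ref{I2}), $\pi_{\bar l}\to0$, so $\eta_{c,\bar l}\to1$ for some $c\ni\bar l$. As $f_{\bar l}\to0$, we have $r_{c,\bar l}\to1$. By (\ref{I1}) the other literals $j\in c$ have $r_{c,j}\to0$. They also have $x_{j,c}\to1$, so they belong to $H$. Thus $\bar l$ is the only literal of $c$ outside $H$, and different $l$ give different clauses.

Suppose now that $H$ is empty. Put $u_{c,l}=-\ln(1-\eta_{c,l})$ and $a_c=-\ln(1-P_c)$. Then $0\le a_c\le u_{c,l}$ and $v_l=\sum_{c\ni l}u_{c,l}$. We claim that $u_{c,l}-a_c$ is bounded along the sequence. This is clear unless $\eta_{c,l}\to1$. In that case $t_i\to0$, so $f_l$ has a positive limit, and $u_{c,l}-a_c=\ln(x_{l,c}/f_l)$ is again bounded.

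The differences $v_l-v_{\bar l}=\ln[(1-f_l)/(1-f_{\bar l})]$ are bounded too, and $t_iv_i\le v_ie^{-v_i}\le1$. Summing by variables and then by clauses we find
\[
\sum_l(f_l-\half)v_l=-\sum_it_iv_i+O(1)=O(1),
\]
\[
\sum_l(f_l-\half)v_l=\sum_ca_c\Big(\sum_{l\in c}f_l-\frac K2\Big)+O(1).
\]
If $a_c\to\infty$, all the $\eta_{c,l}$ tend to one, and (\ref{I1}) gives $\sum_{l\in c}f_l\ge K-1$ in the limit. The coefficient of $a_c$ then has a limit at least $K/2-1>0$, and the two lines are incompatible. So all the $a_c$ and all the $u_{c,l}$ are bounded. The equations (\ref{SP}) pass to the limit, with all $\eta<1$.
\end{proof}

\subsection{Uniform estimates for random formulas}

To estimate probabilities we draw the $KM$ literals independently. Our model is obtained by conditioning on an event of probability bounded away from zero, so statements that hold w.h.p. carry over. We write $\av\cdot$ for the average over $K$ independent uniform literals. For $f\in\Delta$ let
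\[
\mu=\frac1{2N}\sum_lf_l=\frac{1-t}2,\qquad
\nu=\frac1{2N}\sum_lf_l^2\in\Big[\frac{1-2t+q}4,\frac{1+q}4\Big].
\]

\begin{lemma}\label{unif}
Each of the following holds w.h.p.

(i) Given a family of at most $e^{hN}$ non-negative functions $\phi$ of a clause, with $h\ge1$, all of them satisfy
\[
\sum_c\phi(c)\ge M\av\phi-2N\sqrt{\alpha h\av{\phi^2}}.
\]

(ii) Given an integer $k\ge1$, put $h=2\ln(2k+2)$. For every $f\in\Delta$ and every set $W$ of $2wN>0$ literals,
\[
\frac1{|W|}\sum_{l\in W}Y_l(f)\ge\frac{K\alpha}2\Big(\mu-\frac1k\Big)_+^{K-1}-K\sqrt{\alpha h\nu^{K-1}/w}.
\]

(iii) No set of $n$ variables with $1\le n\le(10\alpha)^{-1/(K-2)}N$ contains $n$ clauses.
\end{lemma}

\begin{proof}
(i) For $z\ge0$ we have $\av{e^{-z\phi}}\le\exp(-z\av\phi+z^2\av{\phi^2}/2)$. So each inequality fails with probability at most $e^{-2hN}$.

(ii) Round $f$ down to a vector $g$ of multiples of $1/k$. Apply (i) to $\phi(c)=\sum_{l\in c\cap W}\prod_{j\in c\setminus l}g_j$, for all pairs $(g,W)$. We have $\av\phi\ge Kw(\mu-1/k)_+^{K-1}$ and $\av{\phi^2}\le K^2w\nu^{K-1}$.

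(iii) The expected number of such sets is at most
\[
\binom Nn\binom Mn\Big(\frac nN\Big)^{Kn}\le\big(e^2\alpha(n/N)^{K-2}\big)^n .
\]
This is at most $(e^2/10)^n$ and tends to zero for each fixed $n$. Its sum over $n$ therefore tends to zero.
\end{proof}

By Lemma \ref{limit} and (iii), the point $f$ of Proposition \ref{saddle} comes from a soft solution as soon as
\begin{equation}\label{small}
|H|\le(10\alpha)^{-1/(K-2)}N .
\end{equation}
Note that $|H|\le qN$.

\subsection{High densities}

We prove Theorem \ref{exist}(i). Here $\alpha\ge A^K$, where $A\ge100$ is a large absolute constant. We use Proposition \ref{saddle} with $\delta=1$ and $\tau=\alpha^{-1/2}$. For $m^*$ we take the magnetization of a maximizer of $\Sigma$ on
\[
\mathcal B=\{g\in\Delta:\ t(g)=0,\ |m_i(g)|\le1/5\ \text{for all }i\},
\]
where $\Sigma$ is continuous.

Condition (a) is empty. For (b) use Lemma \ref{unif}(ii) with $k=9$, so that $\mu-1/k\ge1/3$ on $X$. On any set of at least $\tau N$ literals, the average of $Y_l$ is at least $\frac32K\alpha3^{-K}-O(K\alpha^{3/4})>\alpha3^{-K}$. So fewer than $\tau N$ literals have $Y_l\le\alpha3^{-K}$. The left side of (b) is then at most $\tau/2+\exp(-\alpha3^{-K})<\tau$.

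By (\ref{J}) and the monotonicity of $D$, the point $f$ given by the proposition satisfies
\begin{equation}\label{nearmax}
\Sigma(f)\ge\max_{\mathcal B}\Sigma-N\omega(2\tau).
\end{equation}
Comparing with $g=\half$ we get $\sum_cD(f_c)\le MD(\half)+O(N)$.

We now bound the same sum from below. Let $n_0=\lceil6\ln\alpha\rceil$. Apply Lemma \ref{unif}(i) to the functions $B_n(g_c)$, with $n\le n_0$ and $g$ in the grid of mesh $1/\lceil\alpha\rceil$. By the Lipschitz property and $t\le\tau$,
\[
\sum_cB_n(f_c)\ge M\av{B_n(\hat f_c)}-O(KN\sqrt{\alpha\ln\alpha}).
\]
The entries of $\hat f$ have mean $\half$. Convexity in each coordinate gives $\av{B_n(\hat f_c)}\ge B_n(\half)$. For $n=2$, formula (\ref{B12}) gives more:
\[
\av{B_2(\hat f_c)}-B_2(\half)=K(K-1)4^{-K}\int_0^q(1-y)(1+y)^{K-2}dy\ge3\cdot4^{-K}q .
\]
The terms with $n>n_0$ contribute $O(1/\alpha)$ to $D(\half)$. Comparing the two bounds, we obtain $q=O(K4^K\alpha^{-1/2}\ln\alpha)$. This is at most $\alpha^{-2/5}$ if $A$ is large. For $K\ge5$ it implies (\ref{small}), and we are done.

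\medskip
\emph{The cases $K=3,4$.} Here $o(\cdot)$ refers to $\alpha\to\infty$, taken after $N\to\infty$. We show that $S=\{i:|m_i|>1/5\}$ has size $o(N/\alpha)$, which implies (\ref{small}).

Let $\rho<1/10$ be a small constant and let $d=K\alpha/2$. A variable is \emph{central} if both its marginals are within $\rho$ of $\half$. By the bounds on $q$ and $t$, only $o(N)$ variables are not central. A variable is \emph{regular} if each of its literals lies in $(1\pm\rho)d$ clauses, of which at most $\rho d$ contain another non-central variable.

There are $o(N/\alpha)$ irregular variables. Indeed, the condition on the degrees fails for a fraction $e^{-\Omega(\alpha)}$ of the variables. Fix $\zeta>0$ and suppose that the other condition fails on a set of $\zeta N/\alpha$ variables. Then at least $\rho\zeta N/2$ clauses contain, in two different positions, a variable of this set and a non-central variable. For two given sets of these sizes, the number of such clauses is binomial with mean $o(N)$. So the event has probability at most $e^{-\rho\zeta N/2}$, while there are only $e^{o(N)}$ pairs of sets.

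Let $d_i$ be the number of clauses containing the variable $i$. The $d_i$ larger than $2K\alpha$ sum to $o(N)$, so the irregular variables meet $o(N)$ clauses. A regular variable has $Y_l=\Omega(\alpha)$, hence $t_i=e^{-\Omega(\alpha)}$ by the limit of (\ref{I2}). Therefore $\sum_id_it_i=o(N)$.

Let $g\in\mathcal B$ be equal to $\half$ on $S$ and to $\hat f$ elsewhere. By (\ref{J}) and (\ref{nearmax}),
\begin{equation}\label{reset}
\sum_c\,[D(f_c)-D(g_c)]\le o(N).
\end{equation}
Every term is bounded below by a negative constant. The clauses that miss $S$ contribute at least $-O(\sum_id_it_i)=-o(N)$. Those that meet $S$ only in irregular variables also contribute at least $-o(N)$.

Put $\kappa=(K-1)4^{1-K}/100$ and $\psi(y)=\sum_{n\le n_1}B_n(y,\half,\dots,\half)/n$, where the constant $n_1\ge2$ is such that $\psi(\half)\ge D(\half)-\kappa/10$. Let $i\in S$ be regular. Each of its literals $l$ lies in $(1+O(\rho))d$ clauses whose other variables are all central, and hence outside $S$. Each such clause contributes at least
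\[
\psi(f_l)-\psi(\half)-\kappa/10-O(\rho).
\]
All the terms of $\psi$ are convex, and the term $n=2$ has second derivative $(K-1)4^{1-K}$. Since $|m_i|>1/5$ and $t_i=o(1)$,
\[
\psi(f_i)+\psi(f_{\bar i})-2\psi(\half)\ge\kappa-o(1).
\]
The variable $i$ lies in at most $2\rho d$ other clauses. For small $\rho$, the left side of (\ref{reset}) is therefore at least $\kappa d/2$ times the number of regular variables in $S$, minus $o(N)$. Hence $|S|=o(N/\alpha)$. \qed

\subsection{Intermediate densities}

We prove Theorem \ref{exist}(ii). By part (i) we may assume $\alpha\le A^K$, with $\gamma\ge(1+\epsilon)\ln K$. Now $o(\cdot)$ refers to $K\to\infty$, uniformly in this range. We use Proposition \ref{saddle} with
\[
m^*=0,\qquad\tau=\frac1{K\gamma},\qquad\delta=\min\Big(\epsilon,\frac1{4A}\Big).
\]
For large $K$ the bound $q\le\delta$ implies (\ref{small}). It remains to check (a) and (b).

\emph{Condition (b).} Use Lemma \ref{unif}(ii) with $k=K^2$ and $w\ge\tau/2$. On $X$ the first term is $(1-o(1))\gamma$, because $K\tau\to0$. Since $\nu\le1/3$, the second term is $O(\gamma K\sqrt{\ln K}\,(2/3)^{K/2})=o(\gamma)$. So fewer than $\tau N$ literals have $Y_l\le(1-\epsilon/4)\gamma$. The left side of (b) is at most $\tau/2+e^{-(1-\epsilon/4)\gamma}$. This is less than $\tau$, because $\gamma\ge(1+\epsilon)\ln K$.

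\emph{Condition (a).} Let $f\in X$ have $q=\delta$, so that $1+\delta/2\le4\nu\le1+\delta$. Put $\xi=\alpha\nu^K$. We use $D\ge B_1+R/2$. The fluctuations of the first term grow like $\sqrt\xi$, and $\xi$ may be exponentially large in $K$. They are compensated by the mean of the second term, which plays the role of an Onsager reaction.

For $g$ in the grid of mesh $1/K$, Lemma \ref{unif}(i) gives
\[
\sum_cB_1(g_c)\ge M\mu(g)^K-O\Big(N\sqrt{\alpha\nu(g)^K\ln K}\Big).
\]
Round the entries of $f$ to this grid at random, independently and without bias, and average the inequality. The left side is multilinear, so its average is $\sum_cB_1(f_c)$. When $N\to\infty$, $\mu(g)$ concentrates at $\mu$ and $\nu(g)$ at a value at most $\nu+1/(4K^2)$, uniformly in $f$. Moreover $M\mu^K\ge M2^{-K}(1-2K\tau)=M2^{-K}-2N/K$. Hence
\begin{equation}\label{first}
\sum_cB_1(f_c)\ge M2^{-K}-O(N/K)-O(N\sqrt{\xi\ln K}).
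\end{equation}

For the second term, $\av R=K(\mu-\nu)\nu^{K-1}\ge K\nu^K/2$. The mean of $f_l^4$ is at most $(1+7\delta)/16\le\nu/2$, so $\av{R^2}\le K^2(\nu/2)^{K-1}$. Round $f$ down to the grid of mesh $1/\lceil\alpha K^3\rceil$. This changes $\sum_cR$ and $M\av R$ by $O(N/K)$, and it preserves the bound on $\av{R^2}$. Lemma \ref{unif}(i) with $h=O(K)$ gives
\begin{equation}\label{second}
\sum_cR(f_c)\ge NK\xi/2-O(N/K)-o(N\sqrt\xi).
\end{equation}

By (\ref{Dhalf}) and $4\nu\ge1+\delta/2$, we have $MD(\half)=M2^{-K}+o(NK\xi)$. Together with (\ref{first}) and (\ref{second}) this yields
\[
\frac1N\sum_c[D(f_c)-D(\half)]\ge\frac{K\xi}5-O(\sqrt{\xi\ln K})-O\Big(\frac1K\Big)\ge-O\Big(\frac{\ln K}K\Big),
\]
whatever the value of $\xi$. By (\ref{J}),
\[
\Sigma(f)\le N(\ln2-\delta/2+o(1))-MD(\half).
\]
On the other hand $\Sigma_*\ge N(\ln2-\omega(2\tau))-MD(\half)$, by (\ref{J}) and the monotonicity of $D$. So (a) holds for large $K$. \qed

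\subsection{Low densities}

We prove Theorem \ref{lower}. Given a solution, draw a random set $S$ of literals as follows. Independently for each variable $i$, take the literal $i$ with probability $f_i$, the literal $\bar i$ with probability $f_{\bar i}$, and neither otherwise. Let $p_c$ be the probability that $c$ has exactly $K-1$ literals in $S$, and let $e(S)$ be the number of such clauses. Put $C_c=\sum_{l\in c}r_{c,l}\le1$. By (\ref{I1}),
\[
p_c=\sum_{l\in c}(1-f_l)\prod_{j\in c\setminus l}f_j=\sum_{l\in c}r_{c,l}\prod_{j\in c\setminus l}(1-r_{c,j}).
\]
This is the probability that exactly one of $K$ independent events, of probabilities $r_{c,l}$, occurs. Using $1_{\{n=1\}}\ge2\cdot1_{\{n\ge1\}}-n$ for the second bound, we get
\begin{equation}\label{pC}
p_c\ge C_c(1-C_c),\qquad p_c\ge2(1-e^{-C_c})-C_c\ge C_c/4 .
\end{equation}
By (\ref{I2}),
\begin{equation}\label{ES}
\mathbb E|S|=\sum_lf_l\le\sum_cC_c\le4\,\mathbb E\,e(S).
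\end{equation}

\emph{A non-trivial solution is almost entirely frozen.} There are at most $(2e/s)^n$ possible sets $S$ of size $n=sN$. For each of them, over the choice of the formula, $e(S)$ is binomial with mean at most $2\gamma s^{K-1}N$. The probability that one of them has $e(S)\ge n/8$ is at most
\[
(2e/s)^n(16e\gamma s^{K-2})^{n/8}=(C_0\gamma s^{K-10})^{n/8},\qquad C_0=16e(2e)^8 .
\]
Let $K\ge11$. Summing over $n$, w.h.p. $e(S)\le|S|/8$ for all $S$ with $C_0\gamma s^{K-10}\le1/2$.

If $\gamma\le\gamma_0=1/(2C_0)$, this covers all the sets. Then (\ref{ES}) forces $f=0$, and the solution is trivial by (\ref{I2}). This proves the second claim of the theorem.

If $\gamma\le\ln K$ and $K$ is large, the bound covers $s\le1-\ln K/K$. Suppose that $t>2\ln K/K$. Since $\mathrm{Var}|S|\le\mathbb E|S|=(1-t)N$, Chebyshev's inequality shows that the larger sets contribute $O_K(\mathbb E|S|/N)$ to $\mathbb E\,e(S)$. Again (\ref{ES}) forces $f=0$. Hence every non-trivial solution has
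\begin{equation}\label{frozen}
t\le2\ln K/K .
\end{equation}

\emph{Strong warnings are rare.} Assume now that a non-trivial solution has $q\le1-\epsilon$. Put $\zeta=\epsilon/10$, and call $c$ \emph{heavy} if $C_c>\zeta^2$. Let $\Lambda=\{l:f_l>1-\epsilon/8\}$. Its variables have $m_i^2\ge1-\epsilon/2$, so $|\Lambda|\le(1-\epsilon/2)N$. A clause with $k\ge1$ literals outside $\Lambda$ has $p_c\le k(1-\epsilon/8)^{k-1}$. By (\ref{pC}), a heavy clause has at most $k_0(\epsilon)$ literals outside $\Lambda$.

For a fixed set $\Lambda$ of this size and for large $K$, the expected number of clauses with that property is at most
\[
MK^{k_0}\big((1-\epsilon/2)/2\big)^{K-k_0}\le Ne^{-\epsilon K/4}.
\]
The number exceeds $N/\sqrt K$ with probability at most $4^{-N}$, and there are at most $3^N$ sets. So w.h.p. every such solution has at most $N/\sqrt K$ heavy clauses.

\emph{Weak warnings are not enough.} For every fixed $S$, the mean of $e(S)$ is $MK(s/2)^{K-1}(1-s/2)\le\gamma N$. By a Chernoff bound and a union over $3^N$ sets, w.h.p. $e(S)\le((1+\zeta)\gamma+O_\epsilon(1))N$ for all $S$. We use the first bound of (\ref{pC}) on the clauses that are not heavy, and $C_c\le1$ on the others. This gives
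\begin{equation}\label{budget}
\sum_cC_c\le\Big(\frac\gamma{1-\zeta}+O_\epsilon(1)\Big)N .
\end{equation}

Call a variable \emph{good} if all the $r_{c,l}$ of its two literals are at most $\zeta^2$. A heavy clause spoils at most $\zeta^{-2}$ variables, so all but $\zeta^{-2}N/\sqrt K$ variables are good. Let $l$ be a literal of a good variable $i$, with $w_l=1-f_l\ge\zeta$. Then all $\eta_{c,l}\le\zeta$, and $t_i=w_l\pi_l$ gives
\[
\sum_{c\ni l}r_{c,l}\ge(1-\zeta)w_l\ln\frac{w_l}{t_i}\ge(1-\zeta)w_l\ln\frac1{t_i}-1 .
\]
Since $w_i+w_{\bar i}\ge1$, a good variable contributes at least $(1-\zeta)^2\ln(1/t_i)-2$ to $\sum_cC_c$. By Jensen's inequality and (\ref{frozen}),
\[
\sum_cC_c\ge(1-\zeta)^2(1-o(1))N\ln K
\]
when $K\to\infty$. With (\ref{budget}) this gives $\gamma\ge(1-\zeta)^3(1-o(1))\ln K$, which contradicts $\gamma\le(1-\epsilon)\ln K$. \qed

\subsection{The comparison with the tree}

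We prove Theorem \ref{tree}. Here $K$ and $\epsilon$ are fixed, and $o(1)$ refers to $\alpha\to\infty$.

(i) Take the solution of Theorem \ref{exist}(i). All but a fraction $o(1)$ of its marginals are $\half+o(1)$. The degrees larger than $2K\alpha$ sum to $o(N)$, so all but a fraction $o(1)$ of the clauses have $f_c=\half+o(1)$. By (\ref{I1}), $P_c<1$ is a root of $P=\prod_{l\in c}(f_l+P(1-f_l))$. Near $f_c=\half$ the right side is strictly convex in $P$ and has slope larger than one at $P=1$. So the root in $[0,1)$ is unique and continuous in $f_c$. At $f_c=\half$ it gives $x=(1+P)/2$ and $P=x^K$, that is $x=x_K$.

(ii) Take any solution with $t\le1-\epsilon$, so that $\mu\ge\epsilon/2$. By Lemma \ref{unif}(ii) with $k=\lceil4/\epsilon\rceil$, all but a fraction $\alpha^{-1/2}$ of the literals have $Y_l=\Omega(\alpha)$. By (\ref{I2}), $t=o(1)$ and $\mu=\half-o(1)$.

In every clause $\sum_l(1-f_l)=\sum_l(1-x_{l,c})/(1-P_c)\ge1$, and $P_c\ge\prod_lf_l$. So (\ref{I1}) gives
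\[
\sum_{l\in c}x_{l,c}\ge\sum_{l\in c}f_l+\prod_{l\in c}f_l .
\]
Apply Lemma \ref{unif}(i) to the right side, on the grid of mesh $1/\lceil\alpha\rceil$. Its average over the clauses is at least $K\mu+\mu^K-o(1)=K/2+2^{-K}-o(1)$. Dividing by $K$ gives the bound on the average. The Wasserstein distance between two distributions is at least the difference of their means. \qed

\section{Conclusions}

Parisi's approach obtains the solution for an instance from a stable solution on a tree. We have shown that existence extends much further than this mechanism. For large $K$, non-trivial solutions that are not close to a single assignment appear at $(1+o(1))2^K\ln K/K$, the value predicted from the tree, and they persist at every larger density. For every $K\ge3$ and large density they are still present, but the survey sent to a clause is then correlated with the sign of the variable in that clause, which the random tree forbids. An upper restriction on the density is thus necessary for the approximation by the tree and unnecessary for existence.

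These results do not contradict the three conjectures of \cite{P}, which assert the approximation only for $\alpha<\alpha_U$. We make no claim on the uniqueness of our solutions or on the convergence of the iteration. For $K=3$ our constant $A$ is too large to reach the window $3.9<\alpha<4.36$. We have also left open the density at which the first polarized solutions appear: for large $K$ we only show that there are none below $\gamma_02^K/K$.

\begin{thebibliography}{99}
\bibitem{P} G. Parisi, On the survey-propagation equations for the random K-satisfiability problem, arXiv:cs/0212009.
\bibitem{MPZ} M. M\'ezard, G. Parisi and R. Zecchina, Analytic and algorithmic solution of random satisfiability problems, Science 297 (2002).
\bibitem{BMZ} A. Braunstein, M. M\'ezard and R. Zecchina, Survey propagation: an algorithm for satisfiability, arXiv:cs/0212002.
\bibitem{MMZ} S. Mertens, M. M\'ezard and R. Zecchina, Threshold values of random K-SAT from the cavity method, arXiv:cs/0309020.
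\bibitem{DSS} J. Ding, A. Sly and N. Sun, Proof of the satisfiability conjecture for large $k$, Ann. of Math. 196 (2022).
\bibitem{AV1} D. Achlioptas and F. Vorobyev, The random $k$-SAT threshold is at most the survey propagation prediction, arXiv:2611.40512.
\bibitem{AV2} D. Achlioptas and F. Vorobyev, The random $k$-SAT threshold, arXiv:2612.21251.
\bibitem{BZ} A. Braunstein and R. Zecchina, Survey propagation as local equilibrium equations, arXiv:cond-mat/0312483.
\bibitem{MMW} E. Maneva, E. Mossel and M. Wainwright, A new look at survey propagation and its generalizations, J. ACM 54 (2007).
\bibitem{ART} D. Achlioptas and F. Ricci-Tersenghi, Random formulas have frozen variables, SIAM J. Comput. 39 (2009).
\bibitem{YFW} J. Yedidia, W. Freeman and Y. Weiss, Constructing free-energy approximations and generalized belief propagation algorithms, IEEE Trans. Inform. Theory 51 (2005).
\bibitem{WT} M. Welling and Y. W. Teh, Belief optimization for binary networks: a stable alternative to loopy belief propagation, Proc. UAI (2001).
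\bibitem{AP} D. Achlioptas and Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, J. Amer. Math. Soc. 17 (2004).
\bibitem{W} T. Wa\.zewski, Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires, Ann. Soc. Polon. Math. 20 (1947).
\bibitem{Ra} P. Rabinowitz, Minimax Methods in Critical Point Theory with Applications to Differential Equations, AMS (1986).
\end{thebibliography}

\end{document}
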